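# The Exact Worst-case Exponent of Block-coordinate Descent with Continuation for Multiple Measurement Vector Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract** Qin, Scheinberg and Goldfarb solve the Multiple Measurement Vector (MMV) recovery problem by continuation: cyclic block coordinate descent (BCD-MMV) is applied to warm-started Group Lasso problems whose penalty parameter tends to zero. We determine how fast this method can be made by the choice of the parameters. Let the unknown matrix have $m\ge3$ rows, and put $\nu=2-2^{1-\lfloor m/2\rfloor}$. On every feasible instance, a suitable schedule reaches distance $\epsilon$ from the solution set in $O(\epsilon^{-\nu})$ sweeps. Conversely, fix $\gamma\in(0,1)$ and let $\lambda_{max}$ be the smallest parameter for which zero is optimal. There is an instance with two measurement vectors on which every schedule with values in $[0,\gamma\lambda_{max}]$, monotone or not, needs $\Omega(\epsilon^{-\nu})$ sweeps from the zero matrix. With one measurement vector, $O(\log(1/\epsilon))$ sweeps suffice. We also show that when the measurements have rank at least two, noise of size $\sigma$ moves the solution by $O(\sigma^{1/\nu})$. This exponent is sharp and improves the known exponent $1/2$. All constants depend on the instance.

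**Keywords** block coordinate descent · Group Lasso · multiple measurement vector · continuation · error bound · lower bound

## 1 Introduction

Joint sparse recovery seeks several signals with a common support from their linear measurements [3]. Given $A\in\mathbb R^{n\times m}$ and a matrix $B\in\mathbb R^{n\times K}$ of $K$ measurement vectors, the convex MMV model is

$$\min_X\ h(X):=\sum_{j=1}^m\|x_j\|\quad s.t.\quad AX=B, \tag{1}$$

where $x_j$ is the $j$-th row of $X$ and $\|\cdot\|$ is the Euclidean (Frobenius) norm. Its noisy version is

$$\min_X\ h(X)\quad s.t.\quad \|AX-B\|\le\sigma. \tag{2}$$

Qin, Scheinberg and Goldfarb [13, Section 5] approach (1) through the Group Lasso problems

$$\min_X\ \Phi_\mu(X):=h(X)+\frac1{2\mu}\|AX-B\|^2, \tag{3}$$

letting $\mu\to0$ and starting each problem from the result of the previous one. They observe that on (3) their exact method BCD-GL coincides with their shrinkage method ISTA-BC for suitable step-lengths. The common algorithm, BCD-MMV, performs very well in their experiments. Their convergence theory treats a fixed $\mu$ and leaves the cost of the whole continuation open.

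Several later results bear on this question. For fixed $\mu$, the Group Lasso satisfies an error bound that yields linear convergence [16], and sublinear worst-case bounds for cyclic methods are given in [9][15]. For $K=1$, continuation is used in [7], and its overall convergence is geometric under restricted eigenvalue conditions [18]. General quadratic penalty methods have polynomial upper bounds [10]. The oracle lower bounds of [12] use instances whose dimension grows with the iteration count, so they do not limit the rate on a fixed instance.

The sensitivity of (1) has also been studied. A recovery error linear in the noise is known under additional conditions [6][11]. Under uniqueness alone, the best bound we know is the $O(\sqrt\sigma)$ bound of Fadili, Nghia and Tran [4].

We show that one number governs both questions. Put

$$d=\lfloor m/2\rfloor,\qquad \nu=2-2^{1-d},\qquad \alpha=1/\nu .$$

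Thus $\nu=1,\frac32,\frac32,\frac74,\frac74,\dots$ for $m=3,4,5,6,7,\dots$

First, if $\operatorname{rank}B\ge2$, a harmonic schedule with an instance-dependent slope reaches distance $\epsilon$ from the solution set in $O(\epsilon^{-\nu})$ sweeps (Theorem 2). If $\operatorname{rank}B=1$, a geometric schedule needs $O(\log(1/\epsilon))$ sweeps.

Second, and this is the main result, the exponent $\nu$ cannot be lowered for any $m\ge3$ and $K\ge2$ (Theorem 3). For each $\gamma\in(0,1)$, a single instance requires $\Omega(\epsilon^{-\nu})$ sweeps from zero under all schedules bounded by $\gamma\lambda_{max}$. The schedule may be adaptive, non-monotone, and tuned to the instance and to $\epsilon$. On the same instance, continuation with restarted FISTA needs only $O(\epsilon^{-\nu/2})$ iterations.

Third, for $\operatorname{rank}B\ge2$ the solutions of (2) and (3) lie within $O(\sigma^\alpha)$ and $O(\mu^\alpha)$ of the solution set of (1), with no uniqueness assumption. These bounds are attained (Theorems 1 and 4).

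## 2 Block Coordinate Descent with Continuation

### 2.1 BCD-MMV

We assume that (1) is feasible, $B\ne0$, and the columns $A_j$ of $A$ are nonzero. We also assume that $A$ has full row rank. This can be arranged by passing to an orthonormal basis of its range, which does not change the iterates. Let $\mathcal X$ be the solution set of (1), $h^*$ its optimal value, and $R(X)=\operatorname{dist}(X,\mathcal X)$. Rows of matrices are identified with vectors.

Zero solves (3) exactly when $\mu\ge\lambda_{max}:=\max_j\|A_j^\top B\|$. Algorithm 2.1 allows a new parameter in every sweep, so it covers every rule for stopping the subproblems and updating $\mu$.

**Algorithm 2.1** BCD-MMV with continuation

> Given a schedule $\mu_1,\mu_2,\ldots\ge0$, set $X=X^0=0$.
> **for** $k=1,2,\dots$ **do**
> &emsp;**for** $j=1,\dots,m$ **do**
> &emsp;&emsp;$w\leftarrow\|A_j\|^2x_j-A_j^\top(AX-B)$
> &emsp;&emsp;$x_j\leftarrow\|A_j\|^{-2}\max(0,1-\mu_k/\|w\|)\,w$ (zero if $w=0$)
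> &emsp;**end for**
> &emsp;$X^k\leftarrow X$
> **end for**

Let $H=A^\top A$, and let $M$ be its lower triangular part, including the diagonal. The optimality conditions of the row subproblems read

$$M(X^k-X^{k-1})+A^\top(AX^{k-1}-B)+\mu_kU^k=0,\qquad U^k\in\partial h(X^k). \tag{4}$$

For $\mu_k>0$, it follows that $G^k=(H-M)(X^k-X^{k-1})/\mu_k$ belongs to $\partial\Phi_{\mu_k}(X^k)$. The function $\mu_k\Phi_{\mu_k}$ is strongly convex in row $j$ with modulus $\|A_j\|^2$. Hence, for some $c_0>0$ depending only on $A$,

$$\Phi_{\mu_k}(X^k)\le\Phi_{\mu_k}(X^{k-1})-c_0\mu_k\|G^k\|^2. \tag{5}$$

### 2.2 An example with three rows

Linear convergence already fails for the Fermat point of a triangle.

**Proposition 1** *Let $A=\begin{pmatrix}1&1&0\\1&0&1\end{pmatrix}$ and $B=I_2$. For every schedule, $R(X^k)\ge1/(2k+3)$.*

*Proof* Problem (1) minimizes $\|x_1\|+\|e_1-x_1\|+\|e_2-x_1\|$, which is strictly convex and symmetric in the two coordinates. Put $g=(1,1)/\sqrt2$ and

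$$\psi(t)=\|e_1-tg\|=\big(\tfrac12+(t-\tfrac1{\sqrt2})^2\big)^{1/2},\qquad 0<\psi''\le\sqrt2 .$$

The solution has $x_1=t^*g$, where $\psi'(t^*)=-\frac12$, that is, $t^*=1/\sqrt2-1/\sqrt6$.

By symmetry, $\frac12(e_1+e_2-x_2^k-x_3^k)=a_kg$ for a scalar $a_k$, with $a_0=1/\sqrt2$. Put $Z_k=a_k-t^*$, so that $R(X^k)\ge Z_k$. Suppose that $0<Z_{k-1}\le Z_0$, and write $s=\mu_k/2$. Then $x_1^k=tg$ with $t=(a_{k-1}-s)_+$.

If $\mu_k\ge\psi(t)$, the last two rows vanish and $a_k=a_0$. Otherwise $a_k=t-2s\psi'(t)\le a_0$. In that case, $t=0$ gives $a_k=\sqrt2s\ge a_{k-1}$, while $t>0$ gives

$$Z_k=Z_{k-1}-2s\big(\psi'(t)-\psi'(t^*)\big)\ge Z_{k-1}-2\sqrt2\,s(Z_{k-1}-s)_+ .$$

So in all cases $Z_{k-1}-Z_{k-1}^2\le Z_k\le Z_0$. Since $\frac13<Z_0<\frac12$ and $z-z^2$ increases on $[0,\frac12]$, induction gives $Z_k\ge1/(2k+3)$. □

## 3 Error Bounds for the MMV Problem

In Sections 3 and 4, $C$ and $c$ denote positive constants that depend on the instance and may change from line to line.

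### 3.1 The primal problem

The dual of (1) maximizes $\langle B,Y\rangle$ subject to $\|A_j^\top Y\|\le1$ for all $j$. Its feasible set is compact. Let $\mathcal Y$ be its solution set and $\bar Y$ the element of $\mathcal Y$ of least norm. Define

$$\bar U=A^\top\bar Y,\qquad D(X)=h(X)-\langle\bar U,X\rangle\ge0 .$$

The zero set $\mathcal K$ of $D$ is a polyhedral cone: $x_j\in\mathbb R_+\bar u_j$ if $\|\bar u_j\|=1$, and $x_j=0$ otherwise. Hence $\mathcal X=\mathcal K\cap\{AX=B\}$ is a polytope. By Hoffman's theorem [8], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Thus

$$R(X)\le C\big(\operatorname{dist}(X,\mathcal K)+\|AX-B\|\big). \tag{6}$$

For a unit vector $u$ we have $\big\|x-\|x\|u\big\|^2=2\|x\|(\|x\|-\langle u,x\rangle)$. For $\|u\|<1$ we have $\|x\|\le(\|x\|-\langle u,x\rangle)/(1-\|u\|)$. Applying these row by row, and computing directly when the rows are scalars, gives

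$$\operatorname{dist}(X,\mathcal K)^2\le Ch(X)D(X),\qquad\text{and}\qquad \operatorname{dist}(X,\mathcal K)\le CD(X)\ \text{ if }K=1. \tag{7}$$

### 3.2 The dual problem

The next proof follows the reduction of Wang and Pang [17] for convex quadratic inequalities, in which each step costs a square root. The additional observation is that, for MMV, each such step uses up at least two rows. For $\mathcal I\subseteq\{1,\dots,m\}$, put

$$\tau_{\mathcal I}(Y)=\sum_{j\in\mathcal I}\|A_j^\top Y-\bar u_j\|+\sum_{j\notin\mathcal I}(\|A_j^\top Y\|-1)_+ .$$

**Lemma 1** *Let $l=\lfloor(m-|\mathcal I|)/2\rfloor$. For every $Y$, writing $\tau=\tau_{\mathcal I}(Y)$,*

$$\operatorname{dist}(Y,\{\tau_{\mathcal I}=0\})\le C(\tau+\tau^{2^{-l}}).$$

*Proof* Since $\|Y\|\le C(1+\tau)$, we may assume $\tau\le1$. We use downward induction on $|\mathcal I|$. Let $\mathcal T=\{j\notin\mathcal I:\|\bar u_j\|=1\}$ and $\mathcal N=\{\Delta:A_j^\top\Delta=0\ \forall j\in\mathcal I\}$.

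Suppose first that some $\Delta\in\mathcal N$ has $\langle\bar u_j,A_j^\top\Delta\rangle<0$ for all $j\in\mathcal T$. This includes the base case, where $\mathcal T$ is empty. For small $s>0$, the point $Y^\circ=\bar Y+s\Delta$ strictly satisfies all constraints outside $\mathcal I$. Project $Y$ onto $\bar Y+\mathcal N$, and then take a convex combination with weight $O(\tau)$ on $Y^\circ$. This produces a zero of $\tau_{\mathcal I}$ within distance $C\tau$ of $Y$.

Suppose next that some $A_j$ with $j\notin\mathcal I$ lies in the span of $\{A_i\}_{i\in\mathcal I}$. Then $\tau_{\mathcal I}\le\tau_{\mathcal I\cup\{j\}}\le C\tau_{\mathcal I}$, and the induction hypothesis applies.

In the remaining case, Gordan's theorem gives weights $r_j\ge0$, $j\in\mathcal T$, not all zero, such that the functional $\Delta\mapsto\sum_jr_j\langle\bar u_j,A_j^\top\Delta\rangle$ vanishes on $\mathcal N$. At least two weights are positive. Indeed, if only $r_j$ were, testing with $\Delta=w\bar u_j^\top$ for $w\perp\{A_i\}_{i\in\mathcal I}$ would put us in the previous case.

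At $\Delta=Y-\bar Y$ the functional is $O(\tau)$, so

$$\sum_jr_j\|A_j^\top\Delta\|^2=\sum_jr_j(\|A_j^\top Y\|^2-1)-2\sum_jr_j\langle\bar u_j,A_j^\top\Delta\rangle\le C\tau .$$

For $\mathcal I'=\mathcal I\cup\{j:r_j>0\}$ we obtain $\tau\le\tau_{\mathcal I'}(Y)\le C\sqrt\tau$. The two zero sets therefore agree. Since $l$ has dropped by at least one, the induction hypothesis finishes the proof. □

**Lemma 2** *Let $\operatorname{rank}B\ge2$. For $X^*\in\mathcal X$, any $Y$, and any $U$ whose rows have norm at most one, put $t=(h^*-\langle U,X^*\rangle+\|U-A^\top Y\|^2)^{1/2}$. Then*

$$\operatorname{dist}(Y,\mathcal Y)\le C(t+t^{2^{1-d}}).$$

*Proof* Replacing $X^*$ by a vertex of $\mathcal X$ that maximizes $\langle U,\cdot\rangle$ does not increase $t$, and there are finitely many vertices. Let $\mathcal I$ be the row support of this vertex. Then $|\mathcal I|\ge\operatorname{rank}B\ge2$, and $\mathcal Y=\{\tau_{\mathcal I}=0\}$ by complementary slackness. Moreover,

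$$h^*-\langle U,X^*\rangle=\sum_{j\in\mathcal I}\|x_j^*\|(1-\langle u_j,\bar u_j\rangle)\ge\tfrac12\sum_{j\in\mathcal I}\|x_j^*\|\,\|u_j-\bar u_j\|^2. \tag{8}$$

Hence $\tau_{\mathcal I}(Y)\le Ct$, and Lemma 1 applies with $l\le d-1$. □

### 3.3 Perturbed measurements

**Theorem 1** *Let $\operatorname{rank}B\ge2$. If $X$ solves (1) with $B$ replaced by $B'$, and $\zeta=\|B'-B\|\le1$, then $R(X)\le C\zeta^\alpha$.*

*Proof* Assume $\zeta>0$, and note that $h(X)\le C$. Let $Y$ be a dual solution for $B'$, so that $U=A^\top Y\in\partial h(X)$. Fix $X^*\in\mathcal X$ with maximal support $\mathcal I$, and let $Y^*$ be the point of $\mathcal Y$ nearest to $Y$. By the optimality of $Y$ and Lemma 2, the bounded quantity $\Gamma=h^*-\langle U,X^*\rangle$ satisfies

$$\Gamma=\langle B,Y^*-Y\rangle\le\langle B-B',Y^*-Y\rangle\le C\zeta\,\Gamma^{2^{-d}}.$$

Since $2\alpha=1/(1-2^{-d})$, we get $\Gamma\le C\zeta^{2\alpha}$. Inequality (8), which holds for every solution, then gives $\|u_j-\bar u_j\|\le C\zeta^\alpha$ for $j\in\mathcal I$. By (6), it remains to show that $t=\sum_{j\notin\mathcal I}\|x_j\|\le C\zeta^\alpha$.

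Let $\mathcal L=\operatorname{span}\{A_j\bar u_j^\top:j\in\mathcal I\}$, which contains $B$. The matrix $\sum_{j\notin\mathcal I}A_jx_j^\top$ is within $C\zeta^\alpha$ of $\mathcal L$. Suppose that $t/\zeta^\alpha\to\infty$ along a sequence of perturbations. Then $\zeta\to0$. On a subsequence, $Y\to Y^\infty\in\mathcal Y$ and $x_j/t\to\Delta_j=\|\Delta_j\|A_j^\top Y^\infty$ for $j\notin\mathcal I$.

These limits are not all zero, and $\sum_{j\notin\mathcal I}A_j\Delta_j^\top\in\mathcal L$. So we can choose $\Delta_j\in\mathbb R\bar u_j$ for $j\in\mathcal I$ such that $A\Delta=0$. For small $s>0$, the point $X^*+s\Delta$ is feasible, and $A^\top Y^\infty\in\partial h(X^*+s\Delta)$. It is therefore a solution with support larger than $\mathcal I$, a contradiction. □

Every solution $X$ of (2) or (3) solves (1) with right-hand side $AX$. If the data in (2) or (3) differ from $B$ by at most $\sigma$, Theorem 1 therefore gives $R(X)=O(\sigma^\alpha)$ and $R(X)=O((\sigma+\mu)^\alpha)$, respectively. For (3) we have used that the residual divided by $\mu$ is dual feasible, hence bounded.

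## 4 Convergence Rate Analysis

Fix $\mu_1>0$, on which the constants may now depend, and let $0<\mu\le\mu_1$. With $Y=(B-AX)/\mu$, define

$$E_\mu(X)=D(X)+\frac\mu2\|Y-\bar Y\|^2=\Phi_\mu(X)-h^*+\frac\mu2\|\bar Y\|^2 .$$

We have $h(X)\le h^*+E_\mu(X)$ and $\|AX-B\|^2\le4\mu E_\mu(X)+2\mu^2\|\bar Y\|^2$. So (6) and (7) give

$$R(X)^2\le C\big(E_\mu(X)+E_\mu(X)^2+\mu^2\big). \tag{9}$$

Let $G=U-A^\top Y\in\partial\Phi_\mu(X)$, where $U\in\partial h(X)$. Let $X^*$ be the solution nearest to $X$, and put $\Gamma=h^*-\langle U,X^*\rangle\ge0$. From $\langle U-\bar U,X-X^*\rangle=D(X)+\Gamma$ and $A(X-X^*)=-\mu Y$ we obtain

$$E_\mu(X)+\Gamma+\frac\mu2\big(\|Y\|^2-\|\bar Y\|^2\big)=\langle G,X-X^*\rangle\le R(X)\|G\|. \tag{10}$$

### 4.1 Several measurement vectors

**Lemma 3** *Let $\operatorname{rank}B\ge2$, $E_\mu(X)\le\bar E$ and $G\in\partial\Phi_\mu(X)$. Then, with $C$ depending also on $\bar E$,*

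$$E_\mu(X)+R(X)^2\le C(\|G\|^2+\mu^{2\alpha}).$$

*Proof* Since $\bar Y$ has least norm, $\|Y\|\ge\|\bar Y\|-\operatorname{dist}(Y,\mathcal Y)$. Put $t^2=\Gamma+\|G\|^2$. Lemma 2 and Young's inequality give

$$\frac\mu2\big(\|\bar Y\|^2-\|Y\|^2\big)\le C\mu(t+t^{2^{1-d}})\le t^2+C\mu^{2\alpha}.$$

By (10), $E_\mu(X)\le R(X)\|G\|+\|G\|^2+C\mu^{2\alpha}$. By (9), $R(X)\|G\|\le\frac12(E_\mu(X)+\mu^2)+C\|G\|^2$. This bounds $E_\mu(X)$, and (9) then bounds $R(X)^2$. □

**Theorem 2** *Let $\operatorname{rank}B\ge2$ and $\mu_1>0$. For every sufficiently small $\eta>0$, the schedule $1/\mu_{k+1}=1/\mu_k+\eta$ gives $R(X^k)=O(k^{-\alpha})$.*

*Proof* Put $e_k=E_{\mu_k}(X^{k-1})$ and $\bar E=e_1+1$. The constants below do not depend on $\eta\le1$. Suppose that $e_k\le\bar E$. By (5), Lemma 3 applies at $X^k$.

Let $Y=(B-AX^k)/\mu_k$. Using $\mu_k-\mu_{k+1}=\eta\mu_k\mu_{k+1}$, then (10), and then Lemma 3, we find for small $\eta$ that

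$$\begin{aligned}e_{k+1}-E_{\mu_k}(X^k)&=\tfrac12\eta\mu_k^2\big(\|Y\|^2-\|\bar Y\|^2\big)+\tfrac12\eta^2\mu_k^2\mu_{k+1}\|\bar Y\|^2\\&\le\eta\mu_kR(X^k)\|G^k\|+C\eta^2\mu_k^3\\&\le\tfrac12c_0\mu_k\|G^k\|^2+C\eta^2\mu_k^{1+2\alpha}.\end{aligned}$$

Bounding $E_{\mu_k}(X^k)$ by (5) and by Lemma 3, respectively, yields

$$e_{k+1}\le e_k-\tfrac12c_0\mu_k\|G^k\|^2+C\eta^2\mu_k^{1+2\alpha},\qquad e_{k+1}\le C(\|G^k\|^2+\mu_k^{2\alpha}).$$

Since $\sum_k\mu_k^{1+2\alpha}\le C/\eta$, the first inequality keeps $e_k\le\bar E$ for all $k$ when $\eta$ is small. Eliminating $\|G^k\|^2$ gives

$$(1+c\mu_k)e_{k+1}\le e_k+C\mu_k^{1+2\alpha}.$$

Take $\eta$ so small that $(1+\eta\mu)^2(1+c\mu/2)\le1+c\mu$ on $[0,\mu_1]$. Then $w_k=e_k/\mu_k^{2\alpha}$ satisfies

$$w_{k+1}\le\frac{w_k+C\mu_k}{1+c\mu_k/2}\le\max(w_k,2C/c).$$

Hence $E_{\mu_k}(X^k)\le e_k\le C\mu_k^{2\alpha}$, and (9) gives $R(X^k)\le C\mu_k^\alpha=O(k^{-\alpha})$. □

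### 4.2 Two comparisons

The next two statements follow from standard restart arguments, as in [5]. We include them to put the lower bound in context.

**Proposition 2** *If $\operatorname{rank}B=1$, halving $\mu$ after a sufficiently large fixed number of sweeps reaches $R\le\epsilon$ in $O(\log(1/\epsilon))$ sweeps.*

*Proof* Write $B=bw^\top$ with $\|w\|=1$. The iterates are $x^kw^\top$, where $x^k$ are the iterates for $(A,b)$. Since $h(X)\ge\|Xw\|_1$, solutions for $(A,b)$ lift in the same way. So let $K=1$.

By (6) and (7), $R\le C(E_\mu+\mu)$. By (10), $E_\mu\le R\|G\|+\frac\mu2\|\bar Y\|^2$. Put $\Lambda=1+\|\bar Y\|^2$. It follows that $\|G\|\ge c$ whenever $E_\mu\ge\Lambda\mu$. By (5), every sweep either ends with $E_\mu\le\Lambda\mu$ or lowers $E_\mu$ by $c\mu$.

Finally, $E_{\mu/2}\le4E_\mu+\frac\mu2\|\bar Y\|^2$. A bounded number of sweeps therefore restores $E_\mu\le\Lambda\mu$, and hence $R\le C\mu$, after each halving. □

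**Proposition 3** *Let $\operatorname{rank}B\ge2$, and let (1) have a unique solution. For $\mu=\mu_1,\mu_1/2,\dots$, run $\lceil\sqrt{\Lambda/\mu}\rceil$ iterations of FISTA on (3), restarted from the previous result. If $\Lambda$ is large enough, $R\le\epsilon$ is reached in $O(\epsilon^{-\nu/2})$ iterations.*

*Proof* A minimizer $X_\mu$ of (3) has $E_\mu(X_\mu)\le\frac\mu2\|\bar Y\|^2$, so Lemma 3 gives $E_\mu(X_\mu)+R(X_\mu)^2\le C\mu^{2\alpha}$. By [1, Theorem 4.4], $i$ iter'ations from $X$ with step-length $1/L$, where $L=\|H\|_2/\mu$, leave an objective gap of at most $2L\|X-X_\mu\|^2/(i+1)^2$.

Suppose that a stage starts with $R^2\le\Lambda\mu^{2\alpha}$, where $\Lambda\ge1$. By uniqueness, $\|X-X_\mu\|^2\le C\Lambda\mu^{2\alpha}$. So the stage ends with $E_\mu\le C\mu^{2\alpha}$, and by (9) with $R^2\le C_1\mu^{2\alpha}$, where $C_1$ does not depend on $\Lambda$.

Take $\Lambda\ge4C_1$, and large enough for the first stage. The hypothesis then holds at every stage. Summing the stage lengths down to $\mu$ of order $\epsilon^\nu$ proves the claim. □

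## 5 A Lower Bound for Every Schedule

Fix $\gamma\in(0,1)$, and call a schedule *admissible* if $0\le\mu_k\le\gamma\lambda_{max}$ for all $k$. The instance below contains a chain of tangent dual constraints, in the spirit of the examples for error bounds in [14][17].

A slowly converging path of minimizers would not by itself prove a lower bound, because a schedule need not follow that path. We first show that no admissible schedule can steer the iterates around one slow direction. We then show that halving the error in this direction takes many sweeps.

### 5.1 The instance

Let $d\ge2$, $\ell=d-1$, $m=2d$ and $K=2$, so that $\nu=2-2^{-\ell}$. For $j\ge1$, put $g_j=(\frac35,\frac45)$ if $j$ is odd and $g_j=(\frac45,-\frac35)$ if $j$ is even. Consecutive vectors are orthonormal. Put $g_0=0$.

Choose $\beta\in(0,1]$ with $\gamma'=\gamma\sqrt{1+\beta^2}<1$. Let $F_\pm\in\mathbb R^{2\times\ell}$ have columns $g_1,\dots,g_{\ell-1},\,g_\ell\pm\beta g_{\ell+1}$. Let $T\in\mathbb R^{\ell\times\ell}$ have ones on its diagonal and first superdiagonal, and zeros elsewhere. For a small $\omega>0$, define

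$$A=\begin{pmatrix}\sqrt\omega F_-&\sqrt\omega I_2&\sqrt\omega F_+\\-T&0&I_\ell\end{pmatrix},\quad B=\begin{pmatrix}\sqrt\omega I_2\\0\end{pmatrix},\quad X=\begin{pmatrix}P\\S\\Q\end{pmatrix},\quad X^*=\begin{pmatrix}0\\I_2\\0\end{pmatrix}. \tag{11}$$

Then $\lambda_{max}=\omega\sqrt{1+\beta^2}$, so admissibility means $0\le\mu_k\le\gamma'\omega$. In this section, $C$ and the constants in $O(\cdot)$ within the proofs depend only on $\ell,\gamma,\beta$. They do not depend on $\omega$ or on the schedule.

Stacking blocks vertically, the columns of $V=(I_\ell;\,-W;\,T)$ form a basis of $\ker A$. Here $W=F_-+F_+T$ has columns $2g_j+g_{j-1}$. For $a\in\mathbb R^{\ell\times2}$, put $\phi(a)=h(X^*+Va)-2$. With $a_{\ell+1}=0$, the directional derivative of $\phi$ at zero is

$$f(a)=\sum_{j=1}^\ell\Big(\|a_j\|-\langle a_j,g_j\rangle+\|a_j+a_{j+1}\|-\langle a_j+a_{j+1},g_j\rangle\Big)\ge0 .$$

If $f(a)=0$, then $a_j$ and $a_j+a_{j+1}$ lie in $\mathbb R_+g_j$ for every $j$. Hence $a_{j+1}\in\mathbb Rg_j\cap\mathbb Rg_{j+1}=\{0\}$. So $f$ vanishes exactly on the ray

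$$a=(tg_1;0;\dots;0),\qquad t\ge0. \tag{12}$$

On this ray, $\phi(a)=2t+h(I-2tg_1g_1^\top)-2>0$ for $t>0$, since $h$ exceeds the trace on a non-diagonal matrix. As $\phi\ge f$, zero is the only minimizer of $\phi$, and $X^*$ is the unique solution of (1).

For $U=(U_P;U_S;U_Q)\in\partial h(X)$, write $u_j$ and $v_j$ for the rows of $U_P$ and $U_Q$, and set $v_0=0$. Define

$$\delta_j=2-\langle u_j+v_j,g_j\rangle\ge0 .$$

Both $\|u_j-g_j\|$ and $\|v_j-g_j\|$ are at most $\sqrt{2\delta_j}$. Row $j$ of $V^\top U$ is $u_j+v_j+v_{j-1}-U_S^\top(2g_j+g_{j-1})$. With $\delta_0=0$, it follows that

$$\big|\delta_j+\langle(V^\top U)_j,g_j\rangle\big|\le\sqrt{2\delta_{j-1}}+C\|U_S-I\|. \tag{13}$$

**Lemma 4** *Let $\rho=Q-TP$. If $\delta_j\le1/32$ for all $j$, then*

$$|\langle\rho_\ell,g_{\ell+1}\rangle|\le C\|p_1\|\prod_{j=1}^\ell\sqrt{\delta_j}+C\sqrt{\delta_\ell}\,\|\rho\| .$$

*Proof* Put $t_j=\sqrt{2\delta_j}\le\frac14$ and $p_{\ell+1}=0$. We have $p_j=\|p_j\|u_j$, $q_j=\|q_j\|v_j$ and $q_j-p_j=p_{j+1}+\rho_j$. Since $g_j\perp g_{j+1}$,

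$$|\langle p_{j+1}+\rho_j,g_{j+1}\rangle|\le t_j(\|p_j\|+\|q_j\|)\le t_j(2\|p_j\|+\|p_{j+1}\|+\|\rho_j\|).$$

For $j<\ell$, the left side is at least $(1-\delta_{j+1})\|p_{j+1}\|-\|\rho_j\|$. Hence $\|p_{j+1}\|\le4t_j\|p_j\|+4\|\rho_j\|$. Iterate this bound, and insert the result in the displayed inequality for $j=\ell$. □

### 5.2 Reduction to the null space

Put $N=V^\top MV$. Since $HV=0$, we have $N+N^\top=V^\top\operatorname{diag}(H)V\succeq I$. Thus $N^{-1}$ is bounded uniformly in $\omega$. Also, $N$ converges as $\omega\to0$. Define

$$a^k=N^{-1}V^\top M(X^k-X^*),\qquad Z_k=\langle(Na^k)_1,g_1\rangle .$$

Multiplying (4) by $V^\top$, and then using (13) with $j=1$, gives

$$N(a^k-a^{k-1})=-\mu_kV^\top U^k,\qquad Z_k-Z_{k-1}=\mu_k\big(\delta_1^k+O(\|U_S^k-I\|)\big). \tag{14}$$

In particular, $\|a^k-a^{k-1}\|\le C\mu_k$. The rest of the iterate is controlled by the recent parameters, through

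$$\hat\mu_0=\omega,\qquad\hat\mu_k=\mu_k+\tfrac14\hat\mu_{k-1}\le2\omega .$$

As usual, $\xi\in\partial_\varepsilon\phi(a)$ means that $\phi(a')\ge\phi(a)+\langle\xi,a'-a\rangle-\varepsilon$ for all $a'$.

**Lemma 5** *There is $\bar r>0$ such that the following hold for all small $\omega$ and all admissible schedules.*

1. *For $k\ge1$, $\;Q^k-TP^k=\mu_k(F_+^\top U_S^k-U_Q^k)+O(\omega\hat\mu_k)$.*
2. *For $k\ge0$, $\;\|P^k-a^k\|+\|Q^k-Ta^k\|\le C\hat\mu_k$.*
3. *If $k\ge1$ and $\|a^k\|\le\bar r$, then $\|U_S^k-I\|\le C(\|a^k\|+\hat\mu_k)$, and $V^\top U^k\in\partial_{C\hat\mu_k}\phi(a)$ for every $a$ on the segment $[a^{k-1},a^k]$.*
4. *We have $Z_0=\omega$ and $Z_k=\langle a_1^k,g_1\rangle+O(\omega\|a^k\|)$. For $k\ge1$,*
$$\langle H_{11}p_1^k+\mu_ku_1^k,g_1\rangle=Z_{k-1}+O(\omega\|Q^{k-1}\|).$$

*Proof* Put

$$r_k=\omega\|F_-P^k+S^k+F_+Q^k-I\|+\|Q^k-TP^k\| .$$

Then $r_0=\sqrt2\omega$ and $\|A^\top(AX^k-B)\|\le Cr_k$. Write $\Delta P=P^k-P^{k-1}$ and $\Delta Q=Q^k-Q^{k-1}$. The leading $\ell\times\ell$ block of $M$ has bounded entries and diagonal entries at least one. So (4) gives $\|\Delta P\|\le C(\mu_k+r_{k-1})$.

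The optimality conditions for the rows of $S$ and then of $Q$ are

$$\begin{aligned}&\omega(S^k-\tilde S^k)=-\mu_kU_S^k,\qquad\tilde S^k:=I-F_-P^k-F_+Q^{k-1},\\&Q^k-TP^k=\mu_k(F_+^\top U_S^k-U_Q^k)-\omega M_+\Delta Q,\end{aligned} \tag{15}$$

where $M_+$ is the lower triangular part of $F_+^\top F_+$. Subtracting $Q^{k-1}-TP^{k-1}$ from the second line shows, for small $\omega$, that $\|\Delta Q\|\le C(\mu_k+r_{k-1})$. Then (15) gives

$$r_k\le C\mu_k+C\omega\|\Delta Q\|\le C\mu_k+\tfrac14r_{k-1}.$$

Thus $r_k$, $\Delta P$ and $\Delta Q$ are all $O(\hat\mu_k)$. This proves part 1.

The three blocks of $X^k-X^*-VP^k$ are $0$, $O(r_k/\omega)$ and $O(r_k)$. The columns of $M$ that multiply the middle block are $O(\omega)$. Hence $a^k-P^k=N^{-1}V^\top M(X^k-X^*-VP^k)=O(r_k)$, which proves part 2.

Consequently $\tilde X^k=(P^k;\tilde S^k;Q^k)$ equals $X^*+Va^k+O(\hat\mu_k)$. If $\|a^k\|\le\bar r$, with $\bar r$ and $\omega$ small, the rows of $\tilde S^k$ have norm greater than $\gamma'\ge\mu_k/\omega$. Thresholding then preserves their directions, so $U^k\in\partial h(\tilde X^k)$ and $\|U_S^k-I\|\le2\|\tilde S^k-I\|$. Part 3 follows because $h$ is Lipschitz.

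For part 4, use $V^\top M=-V^\top(H-M)$. The first column of $V$ is supported on the indices of $p_1$, $S$ and $q_1$, and its first entry is one. In the rows of $H-M$ indexed by $S$ and $q_1$, all nonzero entries are $O(\omega)$ and lie in the columns of $Q$. So for every $X$,

$$\big(V^\top M(X-X^*)\big)_1=H_{11}p_1-A_1^\top(AX-B)+O(\omega\|Q\|).$$

The three claims follow by taking $X=0$, $X=X^*+Va^k$ and $X=X^{k-1}$, and using the first row of (4) in the last case. □

### 5.3 Confinement of the iterates

The matrix $N$ need not be symmetric, and a varying schedule need not decrease any one $\Phi_\mu$. We therefore pass to a continuous-time limit, as is customary in stochastic approximation [2].

**Lemma 6** *Let finite convex functions $\phi_i$ converge locally uniformly to $\phi_\infty$. Let $N_i\to N_\infty$, with $N_\infty+N_\infty^\top\succ0$. Let $b_i$ be uniformly Lipschitz curves on $(-\infty,0]$ with $\sup_s\limsup_i\|b_i(s)\|<\infty$. Suppose that for each bounded interval there are $\varepsilon_i\to0$ such that $-N_i\dot b_i\in\partial_{\varepsilon_i}\phi_i(b_i)$ almost everywhere on it. Then every cluster point of $b_i(0)$ minimizes $\phi_\infty$.*

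*Proof* Along a subsequence realizing the cluster point, $b_i\to b$ uniformly and $\dot b_i\to\dot b$ weakly in $L^2$ on bounded intervals. The curve $b$ is bounded. For fixed $w$, integrate

$$\phi_i(w)\ge\phi_i(b_i)-\langle N_i\dot b_i,w-b_i\rangle-\varepsilon_i$$

over an arbitrary bounded interval and pass to the limit. Using a countable dense set of points $w$, we get $-N_\infty\dot b\in\partial\phi_\infty(b)$ almost everywhere.

For almost every $s$, the function $t\mapsto\phi_\infty(b(t))+\langle N_\infty\dot b(s),b(t)\rangle$ is therefore minimal and differentiable at $t=s$. Hence

$$(\phi_\infty\circ b)'=-\langle N_\infty\dot b,\dot b\rangle\le-c\|\dot b\|^2 .$$

Since $b$ is bounded, $\int_{-\infty}^0\|\dot b\|^2<\infty$. So there are times $s$ at which the inclusion holds and $\dot b(s)$ is arbitrarily small. At such times, for every $w$,

$$\phi_\infty(b(0))\le\phi_\infty(b(s))\le\phi_\infty(w)+\|N_\infty\dot b(s)\|\,\|w-b(s)\| .$$

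Thus $b(0)$ is a minimizer. □

To a run stopped at sweep $k$ we associate a curve $a(s)$, $s\le0$, ending at $a(0)=a^k$. It traverses each segment $[a^{j-1},a^j]$ at constant speed in time $\mu_j$, and rests at $a^0$ at all earlier times. These curves are uniformly Lipschitz.

By (14) and Lemma 5, $-N\dot a\in\partial_{C\hat\mu_j}\phi(a)$ on segment $j$, provided $\|a^j\|\le\bar r$. The same holds with $j=0$ on the resting part, since $\phi(a^0)\le C\omega$ and $\phi\ge0$.

**Lemma 7** *For every sufficiently small $\omega$ there is $\kappa$ such that, for all admissible schedules and all $k\ge0$,*

$$\|a^k\|\le\bar r,\qquad\|a^k\|\le\kappa Z_k,\qquad\hat\mu_k\le16Z_k,\qquad Z_k\le2Z_{k+1}.$$

*Proof* Let $\chi=\omega+\sup\|a^k\|$, where the supremum is over all $k$ and all admissible schedules. We first claim that $\chi\to0$ as $\omega\to0$.

Otherwise there are $r\in(0,\bar r/2)$ and runs with $\omega\to0$ in which $\|a^k\|$ reaches $r$. Stop each run when this first happens. The starting point and the steps are $O(\omega)$, so the associated curves stay in the ball of radius $\bar r$. By Lemma 6, their endpoints tend to the minimizer $0$ of $\phi$. This is a contradiction. The claim follows, and with it the first inequality.

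Put $\kappa=\chi^{-1/2}$. As $\omega\to0$, we have $\kappa\to\infty$ and $\kappa\omega\le\kappa\chi\to0$. The second and third inequalities hold at index $0$, because $Z_0=\hat\mu_0=\omega$ and $\|a^0\|\le C\omega$. Suppose that they hold at index $k-1$. By (14) and Lemma 5,

$$Z_k\ge Z_{k-1}+\mu_k(\delta_1^k-C\chi). \tag{16}$$

If $\delta_1^k>\frac12$, this gives $Z_k\ge Z_{k-1}+\mu_k/4$. If $\delta_1^k\le\frac12$, then $\langle u_1^k,g_1\rangle\ge\frac12$ and $\langle p_1^k,g_1\rangle\ge0$. Parts 2 and 4 of Lemma 5 then give

$$\mu_k/2\le Z_{k-1}+C\omega(\kappa+16)Z_{k-1}\le2Z_{k-1},$$

so (16) yields $Z_k\ge Z_{k-1}/2$. In both cases $Z_{k-1}\le2Z_k$ and $\mu_k\le8Z_k$. Hence $\hat\mu_k\le8Z_k+4Z_{k-1}\le16Z_k$.

It remains to rule out a first index $k$ with $L:=\|a^k\|>\kappa Z_k$. Suppose that such indices exist for a sequence of runs with $\omega\to0$. Rescale the associated curves to $b(s)=a(Ls)/L$. Since $L\le\chi\to0$, the functions $\phi(L\,\cdot)/L$ converge locally uniformly to $f$.

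Fix $s_0>0$, and consider any $j\le k$ with $\mu_{j+1}+\dots+\mu_k\le s_0L$. By (16),

$$Z_j\le L(1/\kappa+C\chi s_0).$$

Therefore $\hat\mu_j\le16Z_j=o(L)$. For $j<k$, we also have $\|a^j\|\le\kappa Z_j\le(1+o(1))L$. These indices cover all pieces of the curve that meet $(-s_0,0]$. So the rescaled curves satisfy the hypotheses of Lemma 6, with $\limsup\|b(s)\|\le1$ for every $s$.

Every cluster point of $a^k/L$ is thus a minimizer of $f$ of norm one. By (12), $\langle a_1^k,g_1\rangle/L\to1$. But part 4 of Lemma 5 gives $\langle a_1^k,g_1\rangle/L\le1/\kappa+C\omega\to0$, a contradiction. □

### 5.4 Counting the sweeps

**Theorem 3** *Let $m\ge3$, $K\ge2$ and $\gamma\in(0,1)$. There are an instance of (1), with $\operatorname{rank}B=2$ and a unique solution $X^*$, and constants $c,\epsilon_0>0$ with the following property. For every schedule with values in $[0,\gamma\lambda_{max}]$ and every $\epsilon\in(0,\epsilon_0]$, the iterates of Algorithm 2.1 satisfy*

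$$\|X^k-X^*\|\le\epsilon\quad\Longrightarrow\quad k\ge c\,\epsilon^{-\nu}.$$

*Proof* Zero columns appended to $B$ remain zero in the iterates and in the solution, so we may take $K=2$. Proposition 1 covers $m=3$. Replacing $A$ by $\operatorname{diag}(A,1)$ and appending a zero row to $B$ passes from $m=2d$ to $m=2d+1$. So it suffices to treat (11).

Fix $\omega$ small enough for Lemma 7 and for one further condition, stated after (18). Constants $C',c'$ may now depend on $\omega$. Since $Z_k\le C\|X^k-X^*\|$, it is enough to show that $Z_k\le\epsilon$ implies $k\ge c'\epsilon^{-\nu}$ for small $\epsilon$.

Let $k_0<k$ be the last index before $k$ with $Z_{k_0}>2\epsilon$. It exists when $2\epsilon<Z_0=\omega$. By Lemma 7, $Z_i\le4\epsilon$ for $k_0\le i\le k$. Put $\mathcal J=\{k_0+1,\dots,k\}$. Lemmas 5 and 7 give

$$\|a^i\|+\hat\mu_i+\|P^i\|\le C'\epsilon\quad(k_0\le i\le k),\qquad\|U_S^i-I\|\le C'\epsilon\quad(i\in\mathcal J). \tag{17}$$

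Put $\Sigma=\sum_{i\in\mathcal J}\mu_i$. By (14), $\epsilon\le Z_{k_0}-Z_k\le C'\epsilon\Sigma$. Hence $\Sigma\ge c'$.

Next we average over $\mathcal J$ with weights $\mu_i/\Sigma$. By (14) and (17), the average of $V^\top U^i$ has norm $\|N(a^k-a^{k_0})\|/\Sigma\le C'\epsilon$. Let $\bar\delta_j$ be the average of $\delta_j^i$. From (13) and Jensen's inequality,

$$\bar\delta_j\le(2\bar\delta_{j-1})^{1/2}+C'\epsilon,\qquad\text{so}\qquad\bar\delta_j\le C'\epsilon^{2^{1-j}}\quad(j=1,\dots,\ell).$$

By Markov's inequality, after multiplying $C'$ by $2\ell$, there is a set $\mathcal J'\subseteq\mathcal J$ with $\sum_{i\in\mathcal J'}\mu_i\ge\Sigma/2$ on which $\delta_j^i\le C'\epsilon^{2^{1-j}}$ for all $j$.

Let $i\in\mathcal J'$ and $\rho=Q^i-TP^i$. Since $1+\sum_{j=1}^\ell2^{-j}=\nu$, Lemma 4 gives, for small $\epsilon$,

$$\langle\rho_\ell,g_{\ell+1}\rangle\le C'\epsilon^\nu+C'\epsilon^{2^{-\ell}}\hat\mu_i .$$

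On the other hand, the last column of $F_+$ is $g_\ell+\beta g_{\ell+1}$, so part 1 of Lemma 5 gives

$$\langle\rho_\ell,g_{\ell+1}\rangle\ge\mu_i\Big(\beta-C\|U_S^i-I\|-\sqrt{2\delta_\ell^i}\Big)-C\omega\hat\mu_i .$$

Together, these show that

$$\beta\mu_i\le C'\epsilon^\nu+\big(C'\epsilon^{2^{-\ell}}+C\omega\big)\hat\mu_i\qquad(i\in\mathcal J'). \tag{18}$$

The constant $C$ here does not depend on $\omega$, and our further condition is $C\omega\le\beta/16$. For small $\epsilon$, the bracket in (18) is then at most $\beta/8$, and

$$\sum_{i\in\mathcal J}\hat\mu_i\le\tfrac43\Sigma+\tfrac13\hat\mu_{k_0}\le2\Sigma .$$

Summing (18) over $\mathcal J'$ yields $\beta\Sigma/2\le C'k\epsilon^\nu+\beta\Sigma/4$. Since $\Sigma\ge c'$, the theorem follows. □

### 5.5 Sharpness of the perturbation bound

For $m=3$, Theorem 1 gives a linear bound, which is optimal because $R(X)\ge\|AX-B\|/\|A\|$. For larger $m$, the same instance shows sharpness, regardless of how (2) and (3) are solved.

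**Theorem 4** *For $m\ge4$ and $K\ge2$, consider the instance of Theorem 3. For small $\mu$ and $\sigma$, every solution of (3) has $R(X)=\Theta(\mu^\alpha)$, and every solution of (2) has $R(X)=\Theta(\sigma^\alpha)$.*

*Proof* Theorem 1 gives the upper bounds. For the lower bounds it again suffices to treat (11). Let $X$ solve (3), with $\epsilon=R(X)$ small, and put $U=A^\top(B-AX)/\mu\in\partial h(X)$. Then

$$V^\top U=0,\qquad\|U_S-I\|\le2\epsilon,\qquad Q-TP=\mu(F_+^\top U_S-U_Q).$$

By (13), $\delta_j\le C\epsilon^{2^{1-j}}$. As in the derivation of (18), Lemma 4 gives $\beta\mu\le C\epsilon^\nu+C\epsilon^{2^{-\ell}}\mu$. Hence $\mu\le C\epsilon^\nu$.

For $0<\sigma<\|B\|$, the constraint in (2) has a positive Lagrange multiplier. So a solution of (2) solves (3) for some $\mu>0$, and $\sigma=\|AX-B\|\le C'\mu\le C'\epsilon^\nu$. □

## 6 Conclusion

For $m\ge3$ rows and at least two measurement vectors, the best worst-case exponent of continuation with BCD-MMV, over schedules bounded by a fixed fraction of $\lambda_{max}$, is exactly $2-2^{1-\lfloor m/2\rfloor}$. Its reciprocal is the sharp Hölder exponent of MMV recovery for measurements of rank at least two. Tuning the penalty parameters within this range cannot lower the exponent, while restarted FISTA attains half of it when the solution is unique.

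The lower bound concerns Algorithm 2.1, with its fixed row order and zero start. For $m\ge4$ the instances have unequal column norms and violate strict complementarity, so they do not describe typical data. The example of Section 2.2 shows that sublinear convergence occurs even with strict complementarity. We have not determined whether the exponent $\nu/2$ is optimal for accelerated continuation.
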